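# The Largest Admissible Model Size for GIC in Sparse Logistic Regression with Fixed Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Information Criterion (GIC) compares maximum likelihood fits of all logistic models built from at most $k$ out of $P$ columns. We ask how large $k$ can be before some of these fits cease to exist. For bounded designs satisfying the left-sided Sparse Riesz Condition, Szymanowski and Mielniczuk require $n\gtrsim k^2\log P$ observations. We prove that $n\gtrsim k\log k\,\log(eP/k)$ is enough, and that this order is optimal even when the responses are fair coin flips. Under essentially the same condition we bound the Kullback–Leibler loss of every overfitted model and of the model chosen by GIC. The main tool is an entropy inequality which treats all scales of a sparse linear predictor at the cost of one.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent binary responses and let $X$ be a deterministic $n\times P$ matrix with rows $x_i'$, whose first column consists of ones. In the logistic model
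$$\mathbb P(Y_i=1)=1/(1+e^{-x_i'\beta_0}).$$
A model $s$ is a set of columns containing the intercept, which we count in $|s|$. The smallest model supporting $\beta_0$ is $s_0$. The selector $\hat s$ minimizes
$$GIC(s)=-2l_n(\hat\beta(s))+a_n|s|$$
over $|s|\le k$, where $l_n$ is the log-likelihood and $\hat\beta(s)$ is its maximizer in model $s$.

Szymanowski and Mielniczuk [1], following Chen and Chen [2], study this procedure under assumptions which we write as follows.

- **(A1)** $|x_{ij}|\le M$ for all $i,j$.
- **(A2)** The left-sided Sparse Riesz Condition SRC$(k,C_1)$ holds: $\|Xv\|^2\ge C_1n\|v\|^2$ for all $k$-sparse $v$.
- **(A3)** $q\le \mathbb P(Y_i=1)\le 1-q$ for all $i$, where $0<q\le1/2$.

They confine all $\hat\beta(s)$ with $s\supseteq s_0$ to a set on which no linear predictor moves by more than one. This requires $n\gtrsim k^2\log P$ [1, Lemma 2 and Corollary 2]. The square looks unavoidable. A combination of $k$ bounded orthogonal columns can be carried by only $n/k$ observations, and there are about $P^k$ models which might separate such a small group.

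We ask for the largest cap $k$ at which (A1)–(A3) still guarantee that all estimators entering GIC exist. For $M=1$, and $C_1$ below an absolute constant, it is determined up to absolute constants by
$$k\log k\,\log(eP/k)\asymp qC_1n. \tag{1}$$
Thus, if $n^{1+\gamma}\le P\le\exp(n^{1-\gamma})$ for some $\gamma>0$, the critical cap has order $n/(\log n\log P)$ rather than $\sqrt{n/\log P}$.

Other analyses of selection in generalized linear models [3, 4] also keep the Hessian stable near $\beta_0$, through further design conditions or larger samples. The Kullback–Leibler bounds in [5] assume that the variance is bounded away from zero over the parameter set. Existence of the estimator is characterized in [6], and sharp conditions for it are known for a single model with random design [7, 8]. The design-free bounds in [9] control the likelihood ratio, but not the existence of the estimator or its Kullback–Leibler loss.

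The closest techniques come from compressed sensing. Maurey's sampling method [10], combined with a decomposition into level sets [11, 12], shows that $O(k\log^2k\log P)$ random Walsh rows form a restricted isometry. At least order $k\log k\log(P/k)$ rows are necessary [13]. To reach (1) we have to close this gap for the lower isometry bound, and we know of no earlier proof that does so. We sum over scales by telescoping entropies, an idea borrowed from multilevel diversity coding [14] and correlation rounding [15].

Section 2 collects notation and elementary facts. Section 3 contains the sufficient conditions, and Section 4 shows that their order is optimal.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants which may change from line to line. We assume $1\le k\le P$ and put
$$L=\log(eP/k),\qquad K=\frac{M^2k}{qC_1}.$$
Since $C_1\le M^2$, we have $K\ge 1/q\ge2$.

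Observation $i$ *contradicts* $u\in\mathbb R^n$ if $(2Y_i-1)u_i<0$. If the columns in $s$ are linearly independent, then $\hat\beta(s)$ exists if and only if every nonzero vector in their span is contradicted by some observation [6]. It is then unique.

A *$q$-marking* is a random set $\mathcal W\subseteq\{1,\dots,n\}\times\{-1,1\}$ which contains each pair with probability at least $q$ and whose intersections with the sets $\{i\}\times\{-1,1\}$ are independent. For $h>0$ define
$$J(u,h)=\{(i,\sigma):\sigma u_i>h\},\qquad W(u)=\sum_{(i,\sigma)\in\mathcal W}(\sigma u_i)_+^2 .$$
Under (A3), $\mathcal W_Y=\{(i,1-2Y_i):i\le n\}$ is a $q$-marking, and for it $W(u)$ is the sum of $u_i^2$ over the contradicting observations.

A set $J=J(u,h)$ contains at most one pair for each $i$. Hence, for fixed $u$, $h$ and $\lambda>0$,
$$E\exp\{(1-e^{-\lambda})q|J|-\lambda|J\cap\mathcal W|\}\le1. \tag{2}$$

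We next recall Maurey's sampling. Let $M=1$ and
$$\mathcal V_k=\{v\in\mathbb R^P:\|v\|_1\le1,\ \|v\|^2\le1/k\}.$$
For $v\in\mathcal V_k$, let $\pi_v$ put mass $|v_j|$ on $\operatorname{sign}(v_j)e_j$ and the remaining mass on $0$. Let $u=Xv$ and $\tilde u=T^{-1}\sum_{t\le T}X\xi_t$, where the $\xi_t$ are independent with law $\pi_v$. Hoeffding's inequality gives
$$\mathbb P(\sigma(\tilde u_i-u_i)\ge a)\le e^{-Ta^2/2},\qquad \sigma=\pm1,\ a>0. \tag{3}$$
If $\nu$ puts mass $1/2$ on $0$ and $1/(4P)$ on each $\pm e_j$, then
$$\sum_z\pi_v(z)^2/\nu(z)\le2+4P/k. \tag{4}$$

We write $H$ for entropy and $I$ for mutual information, and use two standard facts about variables with finitely many values. First, $H(\xi_1,\dots,\xi_T)/T$ is nonincreasing in $T$ for a stationary sequence. Second, if $\xi''$ has the law of $\xi'$ and is independent of $\xi$, the Donsker–Varadhan inequality states that
$$I(\xi;\xi')\ge EF(\xi,\xi')-\log Ee^{F(\xi,\xi'')}\quad\text{for every }F. \tag{5}$$

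## 3 Main results

The idea of the first lemma is as follows. If a level set of $Xv$ avoids the marks, then two independent samples from $\pi_v$ both locate it, and so they share information. The suitably weighted sum of this shared information over all levels is bounded by the information in a single draw.

**Lemma 1** *Let $M=1$, let $\mathcal W$ be a $q$-marking with $0<q\le 1$, and let $0<\varepsilon<1/12$. Let $\tau\ge2\varepsilon^{-2}\log(2/(q\varepsilon^4))$ be an integer and $x>0$. With probability at least $1-e^{-x}$, every $v\in\mathcal V_k$ satisfies*
$$(1-12\varepsilon)q\|Xv\|^2\le\varepsilon^{-3}\big(W(Xv)+ne^{-\tau/2}\big)+\tau\log4\cdot\log(2+4P/k)+x. \tag{6}$$

**Proof**

Suppose that (6) fails with probability $p>e^{-x}$. For each value of $\mathcal W$ at which it fails, choose a violating $v$ and put $u=Xv$. From now on $\mathcal W$ has its conditional law given failure, so (2) holds with $1/p$ on the right. Given $\mathcal W$, draw $\xi_1,\xi_2,\dots$ independently from $\pi_v$. This sequence is exchangeable. For integers $T\ge\tau$ define
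$$\xi=(\xi_1,\dots,\xi_T),\quad \xi'=(\xi_{T+1},\dots,\xi_{2T}),\quad I_T=I(\xi;\xi'),\quad w_T=\frac{\tau}{T(T+1)} .$$
The weights $w_T$ sum to one. We bound $\sum_Tw_TI_T$ from both sides.

*Upper bound.* The function $g(T)=H(\xi_1,\dots,\xi_T)/T$ is nonincreasing and lies between $H(\xi_1|\mathcal W)$ and $H(\xi_1)$. Moreover $I_T=2T(g(T)-g(2T))$. Therefore
$$\sum_{T\ge\tau}w_TI_T\le2\tau\sum_{t\ge1}\big(g(t)-g(t+1)\big)\sum_{(t+1)/2\le T\le t}\frac1{T+1}\le2\tau\log2\cdot I(\xi_1;\mathcal W).$$
By Jensen's inequality and (4), $I(\xi_1;\mathcal W)\le E\,\mathrm{KL}(\pi_v\|\nu)\le\log(2+4P/k)$. Thus
$$\sum_{T\ge\tau}w_TI_T\le\tau\log4\cdot\log(2+4P/k). \tag{7}$$

*Lower bound.* Fix $T$ and put $h=h_T=\sqrt{\tau/T}$ and $\lambda=\log(1/\varepsilon)$. Let $\tilde u,\tilde u'$ be the averages of $X\xi_t$ over the two blocks, and set
$$J=J(\tilde u,(1+\varepsilon)h),\qquad J'=J(\tilde u',(1+3\varepsilon)h),$$
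$$F(\xi,\xi')=(1-\varepsilon)q|J'|-\lambda|J'\setminus J|-\lambda E\big(|J\cap\mathcal W|\,\big|\,\xi\big).$$
Let $\xi''$ be a copy of $\xi'$ independent of $(\mathcal W,\xi)$, with corresponding set $J''$. Since $|J''\cap\mathcal W|\le|J''\setminus J|+|J\cap\mathcal W|$,
$$F(\xi,\xi'')\le E\big((1-\varepsilon)q|J''|-\lambda|J''\cap\mathcal W|\,\big|\,\xi,\xi''\big).$$
As $J''$ is independent of $\mathcal W$, Jensen's inequality and (2) give $Ee^{F(\xi,\xi'')}\le1/p$. By (5), $I_T\ge EF(\xi,\xi')-x$.

Put $\eta=e^{-\varepsilon^2\tau/2}\le q\varepsilon^4/2$. Given $\mathcal W$, inequality (3) yields three bounds for a pair $(i,\sigma)$.

- If $\sigma u_i>(1+4\varepsilon)h$, the pair is in $J'$ with probability at least $1-\eta$.
- If $\sigma u_i\le\varepsilon h$, each of $J$ and $J'$ contains it with probability at most $e^{-\tau/2}$.
- In every case it is in $J'\setminus J$ with probability at most $2\eta$.

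Summing over the $2n$ pairs,
$$\begin{aligned}I_T\ge E\Big[&(1-\varepsilon)(1-\eta)q\,|J(u,(1+4\varepsilon)h_T)|-2\lambda\eta\,|J(u,\varepsilon h_T)|\\&-\lambda\,|J(u,\varepsilon h_T)\cap\mathcal W|\Big]-4\lambda ne^{-\tau/2}-x.\end{aligned} \tag{8}$$

For $0<z\le1$ and $t>0$, the sum of $w_T$ over those $T\ge\tau$ with $z>th_T$ equals $\tau/T_1$, where $T_1$ is the first such $T$. This sum is at most $z^2/t^2$. If $t\ge1$, it is at least $z^2/(t^2(1+1/\tau))$. We also have $\|u\|_\infty\le1$ and
$$\frac{(1-\varepsilon)(1-\eta)q}{(1+4\varepsilon)^2(1+1/\tau)}-\frac{2\lambda\eta}{\varepsilon^2}\ge(1-12\varepsilon)q,\qquad \max(\lambda\varepsilon^{-2},4\lambda)\le\varepsilon^{-3}.$$
Averaging (8) with the weights $w_T$ therefore gives
$$\sum_{T\ge\tau}w_TI_T\ge E\big[(1-12\varepsilon)q\|u\|^2-\varepsilon^{-3}(W(u)+ne^{-\tau/2})\big]-x.$$
Since $v$ always violates (6), this contradicts (7). □

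**Theorem 1** *There is an absolute constant $A$ such that, if (A1)–(A3) hold and*
$$n\ge A\,K\log K\,\log(eP/k), \tag{9}$$
*then with probability at least $1-e^{-n/(8K)}$ every $u=Xv$ with $k$-sparse $v$ satisfies*
$$\sum_{i\text{ contradicts }u}u_i^2\ge cq\|u\|^2 .$$
*On this event $\hat\beta(s)$ exists and is unique for all $|s|\le k$.*

**Proof**

Apply Lemma 1 to $X/M$ and $\mathcal W_Y$ with $\varepsilon=1/24$, $x=n/(8K)$ and $\tau=\lceil C\log K\rceil$. For large $C$ this $\tau$ is admissible and $\varepsilon^{-3}ne^{-\tau/2}\le n/(8K)$. For large $A$, condition (9) gives $\tau\log4\cdot\log(2+4P/k)\le n/(8K)$.

By homogeneity take $\|v\|^2=1/k$, so that $v\in\mathcal V_k$. By (A2), $q\|Xv/M\|^2\ge n/K$. Hence (6) implies $\varepsilon^{-3}W(Xv)\ge(\frac12-\frac38)q\|Xv\|^2$. The last assertion follows from the criterion in Section 2. □

**Remark 1** *Theorem 1 does not require the logistic model to be correct. It uses only independence of the responses and (A3).*

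To bound the loss of the estimators we need a second inequality, because the logistic loss grows only linearly. Define
$$\Psi(u)=\sum_i\min(u_i^2,|u_i|).$$
The next proof alternates between Euclidean and supremum norms, as is done for a single subspace in [16].

**Lemma 2** *Assume (A1), (A3), SRC$(4k,C_1)$ and*
$$n\ge A'K\log(2n)\log(eP/k), \tag{10}$$
*where $A'$ is a sufficiently large absolute constant. With probability at least $1-e^{-cn/K}$, every $u=Xv$ with $2k$-sparse $v$ satisfies*
$$\Psi(u)\le12\sum_i\min(u_i^2,1)+\frac{48}q\sum_{\substack{i\text{ contradicts }u\\ |u_i|>1}}|u_i|. \tag{11}$$

**Proof**

After rescaling, $M=1$. Put $R=C_1n/(4k)=n/(4qK)$. For $4k$-sparse $v$,
$$\|Xv\|_\infty\le\|v\|_1\le2\sqrt k\,\|v\|\le\|Xv\|/\sqrt R. \tag{12}$$
All distances and diameters below refer to $\|\cdot\|_\infty$.

*Covering.* We claim that for $h>0$ and an integer $t\ge1$, the set
$$\{Xv:\ v\text{ is }4k\text{-sparse},\ \|Xv\|^2\le tRh^2\}$$
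splits into at most $e^{t\Lambda}$ parts of diameter at most $h/2$, where $\Lambda=CL\log(2n)$.

By scaling let $th^2=1$. Then $v\in\mathcal V_k$ by (12). Take $T=\lceil128t\log(4n)\rceil$. By (3), the event $\|\tilde u-Xv\|_\infty\le h/8$ has $\pi_v^{\otimes T}$-probability at least $1/2$. By the Cauchy–Schwarz inequality and (4), it has $\nu^{\otimes T}$-probability at least $\frac14(2+4P/k)^{-T}$. These events are disjoint for points $Xv$ more than $h/4$ apart. A maximal family of such points thus has at most $4(2+4P/k)^T$ members, which proves the claim.

*A weighted tree.* Let $\mathcal U=\{Xv: v\text{ is }2k\text{-sparse},\ \|Xv\|_\infty\le1\}$. Put $h_j=2^{1-j}$ and $E_j(u)=\sum_i\min(u_i^2/h_j^2,1)$. We construct nested partitions of $\mathcal U$ whose cells at level $j$ have diameter at most $h_j$. Level $0$ consists of $\mathcal U$, with weight one.

In a cell of level $j$ choose $u^0$ at which $E_j$ is within $R$ of its infimum over the cell. Every $u$ in the cell satisfies
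$$\|u-u^0\|^2\le2h_j^2\big(E_j(u)+E_j(u^0)\big)\le tRh_j^2,\qquad t=\lceil4E_j(u)/R\rceil+2 .$$
Split the cell according to $t$, and split each piece further using the claim. Give each resulting cell the weight of its parent times $2^{-t}e^{-t\Lambda}$. Since $t\ge2$, the weights of all cells at all levels sum to at most $2$. The weight $\mu_j(u)$ of the level-$j$ cell containing $u$ satisfies
$$\log(1/\mu_j(u))\le(\Lambda+1)\sum_{l<j}\big(4E_l(u)/R+3\big). \tag{13}$$

*Union bound.* If $u,u^0$ lie in one cell of level $j$, then $J(u,3h_j)\subseteq J(u^0,2h_j)\subseteq J(u,h_j)$. Apply (2) with $\lambda=1$ to $J(u^0,2h_j)$ in each cell. With probability at least $1-e^{-x}$, for all $u\in\mathcal U$ and all $j$,
$$\tfrac q2|J(u,3h_j)|\le|J(u,h_j)\cap\mathcal W_Y|+\log(2/\mu_j(u))+x. \tag{14}$$

Let $\|u\|_\infty=1$, $0<\theta\le1$ and $\Psi_\theta=\sum_i\min(u_i^2/\theta,|u_i|)$. Summing geometric series gives $\sum_{l:h_l\ge\theta}h_lE_l(u)\le4\Psi_\theta$. By (12), $\Psi_\theta\ge\|u\|^2\ge R$. Multiply (14) by $h_j$, sum over $h_j\ge\theta$, and use (13) together with $\sum_{j>l}h_j=h_l$. We obtain
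$$\frac q{12}\sum_{|u_i|>6\theta}|u_i|\le2\sum_{\substack{i\text{ contradicts }u\\|u_i|>\theta}}|u_i|+\frac{C(\Lambda+x)}R\Psi_\theta .$$
For $x=cn/K$, condition (10) makes the last term at most $q\Psi_\theta/24$. Moreover
$$\Psi_\theta\le\sum_{|u_i|>6\theta}|u_i|+6\sum_i\min(u_i^2/\theta,\theta).$$
Combining the two displays gives (11) for the vector $u/\theta$. This covers all vectors of supremum norm at least one. For the others (11) is trivial. □

Let $D(\beta)=E[l_n(\beta_0)-l_n(\beta)]$, defined for fixed $\beta$, be the Kullback–Leibler loss.

**Theorem 2** *Suppose that the logistic model holds with $|s_0|\le k$, that $P\ge n$, and that the assumptions of Lemma 2 are satisfied. Let $x>0$. With probability at least $1-e^{-x}-2e^{-cn/K}$, all $\hat\beta(s)$ with $|s|\le k$ exist and*
$$D(\hat\beta(s))\le Cq^{-3}\big(|s|\log(eP/|s|)+x\big)\quad\text{for all }s\supseteq s_0,\ |s|\le k. \tag{15}$$
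*On the same event, if $a_n\ge12\log(eP)$, then*
$$D(\hat\beta(\hat s))\le Cq^{-3}(a_n|s_0|+x). \tag{16}$$

**Proof**

For large $A'$, (10) implies $K\le n$ and hence (9). So Theorem 1 gives existence.

Let $p_{\beta,i}(y)$ be the probability of $Y_i=y$ under $\beta$. Put $u=X(\beta-\beta_0)$ and $\Delta_i=\log(p_{\beta_0,i}(Y_i)/p_{\beta,i}(Y_i))$. Then
$$\Delta_i=\log\big(1-\rho_i+\rho_ie^{-(2Y_i-1)u_i}\big),\qquad \rho_i=1-p_{\beta_0,i}(Y_i)\ge q .$$
Thus $|\Delta_i|\ge\frac q2\min(|u_i|,1)$ always, and $\Delta_i\ge q|u_i|$ if $i$ contradicts $u$. We also have $\log\cosh(t/2)\ge c\min(t^2,|t|)$. Since $\log(1+e^t)$ has first derivative in $[0,1]$ and second derivative at most $1/4$, we have $D(\beta)\le\Psi(u)$. On the event of Lemma 2, therefore, all $k$-sparse $\beta$ satisfy
$$D(\beta)\le Cq^{-3}\sum_i\log\cosh(\Delta_i/2). \tag{17}$$

To bound this sum we average with the true density, as in [17], and count cells of a hyperplane arrangement, as in [9]. Note that
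$$Q(\beta):=\prod_ie^{-\Delta_i/2}\cosh(\Delta_i/2)=\prod_i\frac{\frac12\big(p_{\beta_0,i}(Y_i)+p_{\beta,i}(Y_i)\big)}{p_{\beta_0,i}(Y_i)} .$$
Let $\zeta_i$ be fair $\{0,1\}$ variables and $Z_i$ standard logistic variables, all independent. The numerator of $Q(\beta)$ at $Y=y$ is the probability that $(x_i'\beta_0+\zeta_iu_i+Z_i)_{i\le n}$ has the signs $(2y_i-1)_{i\le n}$.

Fix $\zeta$ and $Z$, and let $\beta$ range over a model of size $j$. This vector then ranges over an affine subspace of dimension at most $j$, which meets at most $\sum_{l\le j}\binom nl\le(eP/j)^j$ open orthants. Summing over $y$ shows that $E\sup_\beta Q(\beta)\le(eP/j)^j$ in this model.

There are at most $(eP/j)^j$ models of size $j$, and $\sum_{j\le k}(eP/j)^{-j}<1$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_i\log\cosh(\Delta_i/2)\le\tfrac12\big(l_n(\beta_0)-l_n(\beta)\big)+3|s|\log(eP/|s|)+x \tag{18}$$
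for all $|s|\le k$ and all $\beta$ supported on $s$.

If $s\supseteq s_0$, then $l_n(\hat\beta(s))\ge l_n(\beta_0)$, and (17) and (18) give (15). For $\beta=\hat\beta(\hat s)$, the inequality $GIC(\hat s)\le GIC(s_0)$ bounds the first term on the right of (18) by $a_n(|s_0|-|\hat s|)/4$. This gives (16). □

**Remark 2** *Theorem 2 concerns the unconstrained estimator and needs no lower bound on the nonzero coefficients. It does not assert that $\hat s=s_0$. If $\log P\le n^{1-\gamma}$, conditions (9) and (10) allow caps of the same order, with constants depending on $\gamma$.*

## 4 Discussion of the assumptions

We now show that (9) has the right order. The construction needs a design with enough rows to satisfy SRC, but with so few zero responses that they can be separated. For fair coin flips these two requirements nearly conflict, so we keep track of constants.

Let $2^d\le P<2^{d+1}$. Index the columns by $P$ elements of $\mathbb F_2^{d+1}$ which include $\mathbb F_2^d\times\{0\}$, with $0$ indexing the intercept. A *random Walsh row* has entry $(-1)^{\langle\omega,t\rangle}$ in column $t$, where $\omega$ is uniform on $\mathbb F_2^{d+1}$.

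We use the following result of Haviv and Regev [12] (see also [18]). For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that a matrix of $n_1\ge C_\varepsilon m\log^2m\log P$ independent random Walsh rows satisfies SRC$(m,1-\varepsilon)$ with probability tending to one as $m\to\infty$.

**Lemma 3** *There is an absolute constant $c_0>0$ with the following property. Let $m\to\infty$, $P/m\to\infty$ and $\Gamma=\log m\,\log(P/m)$. If $2.8\le n_0/(m\Gamma)\le3$, then a matrix of $n_0$ independent random Walsh rows satisfies SRC$(m,c_0)$ with probability tending to one.*

**Proof**

Fix a small $\varepsilon$. Draw a matrix $X_1$ of $n_1=\lceil C_\varepsilon m\log^2m\log P\rceil$ random Walsh rows. Retain each row independently with probability $q_1=(1-\varepsilon)n_0/n_1$, and mark both signs of every retained row.

Given $X_1$, apply Lemma 1 with $k=m$, $\tau=\lceil2(1+\varepsilon)\log m\rceil$ and $x=\log m$. Eventually $\log P\le2\Gamma$, so $1/q_1=O(\log^2m)$ and $\tau$ is admissible. Also $n_1e^{-\tau/2}+x=o(\Gamma)$. Thus, with probability tending to one, all $m$-sparse $v$ with $\|v\|^2=1/m$ satisfy
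$$\varepsilon^{-3}W(X_1v)\ge(1-12\varepsilon)(1-\varepsilon)^2\frac{n_0}m-\big(2(1+\varepsilon)\log4+o(1)\big)\Gamma .$$
Since $2\log4<2.78$, a sufficiently small absolute $\varepsilon$ gives $W(X_1v)\ge c_0n_0\|v\|^2$.

Here $W(X_1v)$ is the sum of squares over the retained rows. They are independent random Walsh rows, and with probability tending to one there are at most $n_0$ of them. Adding fresh rows to reach $n_0$ can only increase the sum. □

The next lemma is the second moment argument of [13], written for affine subspaces and with the constant that we need.

**Lemma 4** *Fix $\theta\in(0,1)$, and let $r\to\infty$ and $\ell=d-r\to\infty$. Take $N\le\theta\,2^rr\ell\log2$ independent uniform points of $\mathbb F_2^d$. With probability tending to one, some affine subspace of codimension $r$ contains none of them.*

**Proof**

Let $Z$ count such subspaces. Take two independent uniform affine subspaces $V,V'$ of codimension $r$. Let $U,U'$ be the $r$-dimensional spaces of linear forms which are constant on them, and let $j=\dim(U\cap U')$. Given $U$ and $U'$, the subspaces meet with probability $2^{-j}$, and their intersection then has density $2^{j-2r}$.

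Consider the probability that both subspaces avoid the points, divided by $(1-2^{-r})^{2N}$. The mean of this ratio is $EZ^2/(EZ)^2$. The ratio is at most one if $j=0$ or $V\cap V'=\emptyset$. Otherwise put $i=r-j$ and fix $\theta'\in(\theta,1)$. For large $r$ the ratio is
$$\Big(1+\frac{2^j-1}{(2^r-1)^2}\Big)^N\le e^{z_i},\qquad z_i=\theta'r\ell\,2^{-i}\log2 .$$

The space $U$ has at most $4\cdot2^{j(r-j)}$ subspaces of dimension $j$, and each lies in $U'$ with probability at most $2^{-j\ell}$. Necessarily $i\le\ell$. Hence
$$\frac{\operatorname{Var}Z}{(EZ)^2}\le4\sum_{i=0}^{\min(r-1,\ell)}2^{-y_i}(e^{z_i}-1),\qquad y_i=(r-i)(\ell+1-i).$$
For fixed $i$ we have $y_i\sim r\ell$, so each term tends to zero.

Furthermore $r\ell\le(i+1)^2y_i$, and $(i+1)^22^{-i}\le1/2$ for $i\ge7$. Using $e^z-1\le ze^z$, the terms with $i\ge7$ are at most
$$(i+1)^22^{-i}y_i2^{-y_i/2}\le C(i+1)^22^{-i}.$$
Dominated convergence and Chebyshev's inequality complete the proof. □

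**Theorem 3** *Fix $q\in(0,1/2]$. Let $k=2^r\to\infty$ and $P/k\to\infty$, and put*
$$n_0=\lceil1.42\,q^{-1}k\log k\,\log(P/k)\rceil,\qquad m=\lfloor0.505\,k/q\rfloor\ge k .$$
*For every $n\ge n_0$ and all large $k$ there is an $n\times P$ design with entries $\pm1$ which satisfies SRC$(m,c_0n_0/n)$ and has the following property. In the intercept-only model with $\mathbb P(Y_i=0)=q$, with probability tending to one there is a model $s$ of size $k$ for which $\hat\beta(s)$ does not exist.*

**Proof**

Let the first $n_0$ rows be independent random Walsh rows generated by $\omega_1,\dots,\omega_{n_0}$. Let all remaining rows equal one further independent random Walsh row, generated by $\omega_0$. Since
$$\frac{n_0}{m\log m\,\log(P/m)}\to\frac{1.42}{0.505}\in(2.8,3),$$
Lemma 3 gives the stated SRC with probability tending to one.

The responses are independent of the design. Condition on them, and consider $\omega_0$ together with those $\omega_i$, $1\le i\le n_0$, for which $Y_i=0$. Their projections on the first $d$ coordinates are independent and uniform. Their number is $(1+o_{\mathbb P}(1))qn_0$, and
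$$qn_0\sim(1.42\log2)\,2^rr(d-r)\log2,\qquad 1.42\log2<0.99 .$$
By Lemma 4, with probability tending to one some affine subspace $V$ of codimension $r$ avoids all these projections.

The indicator of $V$ has the form $2^{-r}\sum_{t\in U}\pm(-1)^{\langle\cdot,t\rangle}$ for a linear subspace $U$ with $k$ elements. As $0\in U$, the set $s=U$ is a model. The corresponding vector $u$ in its span is nonnegative and vanishes wherever $Y_i=0$. By SRC it is nonzero. No observation contradicts it, so $\hat\beta(s)$ does not exist. Fubini's theorem now provides a deterministic design. □

**Corollary 1** *There are absolute constants $a,b>0$ with the following property. Fix $M=1$, $q\in(0,1/2]$ and $0<C_1\le c_0/3$. Let $P_n\ge n$ and $\log P_n=o(n)$.*

*(i) If $k_n\to\infty$ and $k_n\log k_n\log(eP_n/k_n)\le aqC_1n$, then under (A1)–(A3) all $\hat\beta(s)$ with $|s|\le k_n$ exist with probability tending to one.*

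*(ii) There are $k_n\to\infty$ with $k_n\log k_n\log(eP_n/k_n)\le bqC_1n$, and logistic models satisfying (A1)–(A3), for which this probability tends to zero.*

**Proof**

Part (i) follows from Theorem 1, since eventually $\log K\le2\log k_n$.

For (ii), write $n_0(k)$ for the quantity in Theorem 3. Let $k_n$ be the smallest power of two with $c_0n_0(k_n)\ge C_1n$. The assumptions on $P_n$ imply $k_n\to\infty$ and $k_n=O(n/\log n)$, so $P_n/k_n\to\infty$. By minimality, $n_0(k_n)\le(2+o(1))C_1n/c_0\le n$ for large $n$. Theorem 3 then gives (ii) with $b=3/c_0$. □

**Remark 3** *The factor $\log k$ is due to quasi-complete separation. For $P\ge n$, models of size $k$ strictly separate at most $e^{2kL}$ response vectors, each of probability at most $e^{-qn}$. So strict separation is unlikely on every design once $qn\ge3kL$.*

*Removing exact ties does not cure the problem. Under a sufficiently small perturbation of the design in Theorem 3, the offending estimators either still fail to exist or have arbitrarily large norm. Otherwise a limit point of them would maximize the unperturbed likelihood.*

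**Remark 4** *For $q\le1/8$ the design in Theorem 3 satisfies SRC with rank $4k$. So the order of (10) is also optimal for (15) when $\log k\asymp\log n$. All our lower bounds require $C_1$ to be below an absolute constant. We do not know whether a larger cap is admissible for designs with $C_1$ close to $M^2$.*
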